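# The Computational Price of Tracking Partitions in Additively Separable Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning of coalition structures, a few of $n$ agents show up at each of $T$ rounds, and a *learner* partitions them before seeing their preferences. We compare the learner with any partition that evolves through $S$ single-agent moves, and ask whether following these moves is harder for an efficient learner than for an unrestricted one. Under a random CSP hypothesis it is harder, by exactly a logarithmic factor. With at most $m$ agents per round, we prove that the minimax regret is $\Theta(m^{3/2}\sqrt{(n+S)T})$, for any number of coalitions. We then give a learner that only solves single-round games and has regret $O(m^{3/2}(\sqrt{nT}+\sqrt{ST}\log(2mT/S)))$. Under the hypothesis, this bound is *optimal* for polynomial time whenever $m$ is fixed and $S$ and $T$ are proportional to $n$, up to a universal constant. The gap appears already with two agents per round, two coalitions and one moving agent. Its source is the Rademacher–Menshov logarithm for pairwise independent random walks.

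## 1 Introduction

A food bank has thousands of volunteers, of whom a handful attend any one shift. The coordinator divides those present into crews, and hears only at the end of the shift how well they worked together. Over the months, the volunteers fall into circles of people who get along, and now and then one of them drifts into another circle. Each shift is small enough to optimize by hand. The coordinator's difficulty is to keep up with the circles while seeing so little of them at a time.

*Hedonic games* [Drèze and Greenberg, 1980] describe such situations through the agents' preferences over their own coalitions. Cohen and Agmon [2024] introduced an online learning version of additively separable hedonic games, in which an adversary chooses both the attendance and the preferences. They show that low *static* regret is computationally hard, because a single large round is hard. For *dynamic* regret, they bound an efficient learner by a path-length plus an *interaction term*, which may be linear in the horizon.

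In this paper, we remove the difficulty of the single round and ask what remains. *If every round is easy to optimize, can an efficient learner follow moving agents as well as an unrestricted one?*

We obtain the following rates, where $n+S\le mT$.

| | Fixed partition | Partition with $S\ge1$ moves |
|---|---|---|
| Unrestricted learners | $m^{3/2}\sqrt{nT}$ | $m^{3/2}\big(\sqrt{nT}+\sqrt{ST}\big)$ |
| Efficient learners | $m^{3/2}\sqrt{nT}$ | $m^{3/2}\big(\sqrt{nT}+\sqrt{ST}\,\log\frac{2mT}{S}\big)$ |

First, we prove the lower bounds (Section 4). Only the bottom-right one is conditional. It relies on the random CSP hypothesis of Barak *et al.* [2013], and holds for fixed $m$ and all fixed ratios $S/n$ and $T/n$, with a constant independent of these parameters. Next, we attain the first row by mirror descent on *noisy images* of partitions (Section 5). Finally, we attain the second row in time $3^m\,\mathrm{poly}(n,T)$ (Section 6). Neither learner needs to know $S$. Hence, when attendance is small, static regret has no computational gap while dynamic regret does.

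## 2 Related Work

Additively separable hedonic games were studied by Bogomolnaia and Jackson [2002], and online versions with irrevocable assignments by Flammini *et al.* [2021]. We use the repeated model of Cohen and Agmon [2024].

With two agents per round and two coalitions, static regret in this model is the *online max-cut* problem. Hazan *et al.* [2012] obtain regret $O(\sqrt{nT\log n})$ efficiently, by maintaining a semidefinite matrix and enforcing only the constraints of the current round. Christiano [2014] removes the logarithm with a log-determinant regularizer (see also [Moridomi *et al.*, 2017]). Our efficient learner uses both ideas. Those works treat a fixed comparator, and we show that the logarithm caused by a moving one cannot be removed.

Moving comparators were studied by Herbster and Warmuth [1998] and Zinkevich [2003]. Exponential weights over all sequences with $S$ moves gives regret $O(m^2\sqrt{T(n\log k+S\log(knT/S))})$ for $k$ coalitions. We save a factor $\sqrt m$ and both logarithms. Closest to our efficient learner is the multitask algorithm of Herbster *et al.* [2020], which places a tree over each task's local time inside a matrix predictor. We borrow this device, a variant of which appears in [Jacobsen and Orabona, 2024]. Polylogarithmic overheads are familiar from these methods. Our contribution is to determine the overhead exactly and to show that *every* polynomial-time learner pays it.

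Computational gaps are known for other online problems. Awasthi *et al.* [2015] prove one in the number of labels for static local learning. Assos *et al.* [2026] prove one for recurring comparators under exp-concave losses, leaving the optimal efficient rate open. Ma *et al.* [2026] give low-degree evidence of one for drifting halfspaces. Turning a learner into a refutation algorithm follows Daniely *et al.* [2014]. Our hard predicate is built from the pairwise independent walks of Narayanan [2019], a Boolean form of the Rademacher–Menshov phenomenon. We know of no earlier use of these walks in computational lower bounds for learning.

## 3 Tracking Partitions in Hedonic Games

Let $N=[n]$ be the set of agents. An $(\alpha,k)$-*partition* has at most $k$ coalitions, each of size at most $\alpha$. We assume that $\alpha k\ge n$ and $2\le m\le n$. The learner knows $n,m,\alpha,k$ and $T$. Round $t\in[T]$ proceeds as follows:

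1. The *adversary* reveals a set $N^t\subseteq N$ of at most $m$ agents.
2. The *learner* chooses an $(\alpha,k)$-partition $\pi^t$ of $N^t$, possibly at random.
3. The *adversary* reveals disutilities $d_i^t(j)\in[-1,1]$ for $i,j\in N^t$, with $d_i^t(i)=0$.
4. The *learner* pays the *social cost* $\mathrm{sc}(\pi^t,\mathbf d^t)=\sum_{C\in\pi^t}\sum_{i,j\in C}d_i^t(j)$.

For disutilities in $[-W,W]$, all bounds scale by $W$.

An *assignment* is a map $y:N\to[k]$ that uses each label at most $\alpha$ times. It induces a partition of $N^t$, whose social cost we denote by $f_t(y)$. A *comparator* is a sequence of assignments $y^1,\dots,y^T$, and a *move* is a pair $(i,t)$ with $y^t(i)\ne y^{t+1}(i)$. For $0\le S\le mT$, the learner's *regret against $S$ moves* is

$$\mathcal R^T(S)=\sup\ \sum_{t=1}^T\Big(\mathbb E[\mathrm{sc}(\pi^t,\mathbf d^t)]-f_t(y^t)\Big),$$

where the supremum is over all input sequences and all comparators with at most $S$ moves. Every learner has $\mathcal R^T(S)\le m^2T$. We write

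$$\Lambda(S)=n+S\ln^2(e^2mT/S),\qquad \Lambda(0)=n,$$

which is increasing on $[0,mT]$.

**Remark 1. (Static and Dynamic Regret)** *The number of moves is half the $\ell_1$ path-length of the agents' assignment vectors. The case $S=0$ is static regret. Taking comparators that are cost-minimal at every round, our upper bounds also apply to the dynamic regret of Cohen and Agmon [2024], with no interaction term. Our lower bounds concern arbitrary comparators.*

Let $L^t$ be the symmetric matrix on $N^t$ with entries $(d_i^t(j)+d_j^t(i))/2$. For a partition $\pi$ of $N^t$, let $X_\pi(i,j)$ be $1$ if $i$ and $j$ share a coalition, and $0$ otherwise. Then

$$\mathrm{sc}(\pi,\mathbf d^t)=\langle L^t,X_\pi\rangle,\qquad \|L^t\|_F\le m,\qquad 0\preceq X_\pi\preceq mI. \tag{1}$$

## 4 Hardness of Removing the Logarithm

In this section $\alpha=n$ and $k\ge2$, which is the setting of the algorithms of Cohen and Agmon [2024].

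A *team* is a set of $g=\lfloor m/2\rfloor\ge m/3$ agents. In a *duel* with sign $b\in\{\pm1\}$, two disjoint teams attend. Disutilities are $-b$ across the teams and $0$ within them. Suppose a partition keeps a fraction $(1+q)/2$ of the cross pairs together, where $q\in[-1,1]$. Then its cost is $-g^2b(1+q)$. We call $\sum_t b_tq_t$ the *score* of a sequence of partitions. On duels, regret is thus $g^2$ times the comparator's score minus the learner's expected score. Unused rounds are filled with zero disutilities.

We begin with the bound that holds for all learners.

**Lemma 1.** *If $n+S\le mT$, then every learner has $\mathcal R^T(S)=\Omega(m^{3/2}\sqrt{(n+S)T})$.*

*Proof.* Use $J\le T$ epochs of $\lfloor T/J\rfloor$ rounds. Each epoch repeats a duel between the same two teams, with independent uniform signs. The learner's expected score is $0$. By Khintchine's inequality, a comparator that can choose $q=\pm1$ separately for each epoch has expected score at least $J\sqrt{\lfloor T/J\rfloor/2}\ge\sqrt{JT}/2$.

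If $J\le\lfloor n/(2g)\rfloor$, we can use new teams in each epoch, and the comparator needs no moves. If $J\le1+\lfloor S/g\rfloor$, we can use one pair of teams throughout, and it needs at most $S$ moves. Hence some $J\ge(n+S)/(4m)$ is available. □

For efficient learners, we reduce from random constraint satisfaction. An *instance* of a predicate $P:\{\pm1\}^a\to\{0,1\}$ has variables $x\in\{\pm1\}^\nu$ and constraints

$$P(b_{c,1}x_{u_{c,1}},\dots,b_{c,a}x_{u_{c,a}})=1,\qquad c\in[M].$$

In a *random* instance, all indices $u_{c,j}\in[\nu]$ and signs $b_{c,j}$ are independent and uniform. An instance is *half-satisfiable* if some $x$ satisfies at least $M/2$ constraints. A *refuter* is a randomized algorithm that rejects a random instance with probability $1-o(1)$, yet rejects each half-satisfiable instance with probability $o(1)$. A distribution on $\{\pm1\}^a$ is *pairwise uniform* if every two coordinates are independent and uniform.

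**Assumption 1. (Random CSP Hypothesis)** *Fix $\Delta>0$ and a predicate whose satisfying assignments support a pairwise uniform distribution. Then there is no polynomial-time refuter for $M=\lfloor\Delta\nu\rfloor$.*

This is a special case of the hypothesis of Barak *et al.* [2013], stated for randomized algorithms. Their hypothesis generalizes that of Feige [2002]. In its support, Kothari *et al.* [2017] prove that sum-of-squares needs degree $\Omega(\nu)$ even to certify that such random instances are unsatisfiable.

For a sign vector $w$, let $Z(w)=\max_j|w_1+\dots+w_j|$. An agent who may change sides once can collect $Z(w)$ from the signs $w$. For $a$ independent signs, this is typically of order $\sqrt a$. Pairwise independence allows more.

**Lemma 2.** *There are constants $\gamma_0>0$ and $a_0\ge2$ such that, for every $a\ge a_0$, the predicate*

$$P_a(w)=\mathbb 1\big[Z(w)\ge\gamma_0\sqrt a\ln a\big]$$

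*supports a pairwise uniform distribution on its satisfying assignments.*

*Proof.* Narayanan [2019, Theorems 1 and 2] gives constants $\gamma_1,\gamma_2>0$ with the following property. For every large power of four $\ell$, some pairwise uniform distribution $\mu$ on $\{\pm1\}^\ell$ has

$$\mathbb E Z\ge\gamma_1\sqrt\ell\ln\ell,\qquad \mathbb E Z^2\le\gamma_2\,\ell\ln^2\ell.$$

Call $w$ *good* if $Z(w)\ge\frac{\gamma_1}{2}\sqrt\ell\ln\ell$, and fix a prime $p\ge4\gamma_2/\gamma_1^2$. By the Paley–Zygmund inequality, $w$ is good with probability at least $1/p$. We can therefore write $\mu=\frac1p\mu_0+(1-\frac1p)\mu_1$, where $\mu_0$ is supported on good vectors.

Draw $(U,U')$ uniformly from $\mathbb F_p^2$. Consider the $p+1$ labels $U'$ and $U+jU'$ for $j\in\mathbb F_p$. They are uniform and pairwise independent, and at least one of them is always $0$. Given the labels, independently draw one block per label, from $\mu_0$ if the label is $0$ and from $\mu_1$ otherwise. Each block has law $\mu$, and any two blocks are independent. Their concatenation is thus pairwise uniform.

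Some block is always good. Its partial sums are differences of two partial sums of the concatenation, which therefore has $Z\ge\frac{\gamma_1}{4}\sqrt\ell\ln\ell$. Take the largest power of four $\ell\le a/(p+1)$, and pad to length $a$ with independent uniform signs. □

We now give the reduction, which is unconditional.

**Lemma 3.** *Let $a\ge a_0$, $n\ge g(\nu+1)$, $S\ge2gM$ and $T\ge aM$. Set $\Gamma=\lfloor\gamma_0\sqrt{MT}\ln a/5\rfloor$. If a learner has $\mathcal R^T(S)\le g^2\Gamma/2$, then $T^2$ runs of it yield a refuter for $P_a$ whose two error probabilities are $O(1/M)$.*

*Proof.* Form one team per variable and one further team, the *hub*. Let $r$ be the largest odd integer with $raM\le T$, so that $raM\ge T/3$.

Go through the pairs $(c,j)$ in lexicographic order. For each pair, present $r$ duels between the hub and team $u_{c,j}$. Draw their signs uniformly, conditioned on their sum having sign $b_{c,j}$. This sum has expectation $\kappa b_{c,j}$, where $\kappa\ge\sqrt{r/2}$ by Khintchine's inequality.

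Let $G$ be the learner's score. Let $\bar G$ be its average over $T^2$ runs on the same instance with fresh randomness. The refuter rejects if $\bar G<\Gamma/4$.

*Random instances.* Within one run, the signs of the duels are independent and uniform, and independent of the teams presented. So $G$ is a martingale sum with increments in $[-1,1]$, and $\mathbb E\bar G^2\le\mathbb EG^2\le T$. The refuter fails to reject with probability at most $16T/\Gamma^2=O(1/M)$.

*Half-satisfiable instances.* Let $x$ satisfy at least half the constraints. Name two coalitions $+1$ and $-1$, and keep team $u$ in coalition $x_u$ throughout. For constraint $c$, put $w^c_j=b_{c,j}x_{u_{c,j}}$, and let $j^*$ attain $Z(w^c)$. During the first $j^*$ literals, place the hub in the coalition given by the sign of $\sum_{j\le j^*}w_j^c$. During the remaining literals, use the sign of $\sum_{j>j^*}w_j^c$. Break ties arbitrarily.

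This comparator makes at most $2gM\le S$ moves. Its expected score is at least

$$\kappa\sum_c Z(w^c)\ \ge\ \sqrt{\frac r2}\cdot\frac M2\cdot\gamma_0\sqrt a\ln a\ \ge\ \frac{\gamma_0}{2}\sqrt{\frac{MT}{6}}\,\ln a\ \ge\ \Gamma .$$

The regret bound holds for every realization of the signs, so $\mathbb EG\ge\Gamma/2$. Since $|G|\le T$, the variance of $\bar G$ is at most $1$. Hence the refuter rejects with probability at most $16/\Gamma^2=O(1/M)$. □

**Theorem 1.** *Under Assumption 1, there is a universal constant $\gamma>0$ with the following property. Fix $m,k\ge2$ and a rational $\sigma>0$, let $S=\lceil\sigma n\rceil$, and consider any randomized learner running in time $\mathrm{poly}(n,T)$.*

*(i) Fix $a\ge a_0$. Let $T=T(n)$ be polynomially bounded and efficiently computable, with $mT\ge2aS$ for large $n$. Then $\mathcal R^T(S)\ge\gamma\, m^{3/2}\sqrt{ST}\ln a$ for infinitely many $n$.*

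*(ii) Let $T=\lceil\tau n\rceil$ for a rational $\tau>(1+\sigma)/m$. Then $\mathcal R^T(S)\ge\gamma\, m^{3/2}\sqrt{\Lambda(S)T}$ for infinitely many $n$.*

*Proof.* For (i), given $\nu$, take $n=g(\nu+1)$ and $M=\lfloor\sigma\nu/2\rfloor$. For large $\nu$, we have $2gM\le S$, $aM\le aS/(2g)\le T$ and $M\ge S/(2m)$. Thus Lemma 3 applies, and

$$g^2\Gamma/2\ge\gamma\, m^{3/2}\sqrt{ST}\ln a$$

for a universal $\gamma>0$. A learner below this bound for all large $n$ would give a polynomial-time refuter for $P_a$. By Lemma 2, this contradicts Assumption 1.

For (ii), note that $mT/S\to\lambda:=m\tau/\sigma$. If $\lfloor\lambda/3\rfloor<a_0$, then $\Lambda(S)=O(n+S)$ and Lemma 1 suffices. Otherwise, combine Lemma 1 with (i) for $a=\lfloor\lambda/3\rfloor$. In both cases we decrease $\gamma$ by a universal factor. □

**Remark 2.** *For $m=2$, only one agent ever moves in the reduction. If $T/n\to\infty$, part (i) applies for every $a$. No polynomial-time learner is then within any constant factor of the minimax regret of Theorem 2.*

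Lemma 3 does not require $a$ to be constant. Suppose that the predicates $P_a$ remain hard to refute for $a\le\nu^{1/10}$. Choosing $a=\lfloor\min\{\nu^{1/10},mT/(2S)\}\rfloor$ then extends part (ii) to every polynomial horizon, with $\gamma$ depending on the degree. For instance, with $S=n$ and $T=n^2$ the gap would be $\Theta(\log n)$.

This is a stronger assumption than Assumption 1. We support it with a standard low-degree calculation (see [Kunisky *et al.*, 2019]). A *planted* instance draws $x$ and the indices uniformly, draws each $w^c$ independently from the distribution in Lemma 2, and sets $b_{c,j}=w_j^cx_{u_{c,j}}$. It is always satisfiable.

**Proposition 1.** *Let $M=O(\nu)$ and $a,D\le\nu^{1/10}$. Every function $H$ of the instance with degree at most $D$ in the signs satisfies*

$$|\mathbb E_{\rm planted}H-\mathbb E_{\rm random}H|\le o(1)\sqrt{\mathbb E_{\rm random}H^2}.$$

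*Proof.* For $E\subseteq[M]\times[a]$, let $\theta_E(u)$ be the planted expectation of $\prod_{(c,j)\in E}b_{c,j}$ given the indices $u$. By Parseval and Cauchy–Schwarz, it suffices to show that $\sum_{1\le|E|\le D}\mathbb E_u\theta_E^2=o(1)$.

For $|E|=s$ and independent uniform $x,x'$, we have $\mathbb E_u\theta_E^2\le\mathbb E(\langle x,x'\rangle/\nu)^s\le(s/\nu)^{s/2}$. By pairwise uniformity, $\theta_E=0$ unless $E$ meets every constraint in zero or at least three positions. With $z=M^{-1/3}/2$, the number of such sets of size $s$ is at most

$$(a/z)^s(1+z^3+z^4+\cdots)^M\le2(2aM^{1/3})^s.$$

The sum is therefore at most $2\sum_{s\ge3}\big(2aM^{1/3}\sqrt{D/\nu}\big)^s=o(1)$. □

## 5 Noisy Partitions and the Minimax Regret

We next show that the logarithm in Theorem 1 is purely computational. Exponential weights can become almost certain about an agent's coalition, and it then recovers slowly when she moves. We avoid this by measuring entropy only after adding noise.

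Let $\rho=1/(2\sqrt m)$. The *noisy image* $\mu_y$ of an assignment $y$ is the following distribution on $\{\pm1\}^N$. Draw independent uniform signs $\zeta_1,\dots,\zeta_k$, one per coalition. Then draw the coordinates $z_i$ independently, with means $\rho\,\zeta_{y(i)}$. For a distribution $p$ over assignments, let $\mu_p=\mathbb E_{y\sim p}\mu_y$ and $f_t(p)=\mathbb E_{y\sim p}f_t(y)$.

The next lemma says that the noisy image controls the social cost, yet is insensitive to a single move.

**Lemma 4.** *For all distributions $p,p'$ over assignments:*

*(i) $|f_t(p)-f_t(p')|\le16m^2\sqrt{\mathrm{KL}(\mu_{p}\|\mu_{p'})}$.*

*(ii) If $y$ and $y'$ differ on $s$ agents, then $|\mathbb E_{\mu_y}\ln\mu_p-\mathbb E_{\mu_{y'}}\ln\mu_p|\le s/m$.*

*Proof.* (i) Let $Q(z)=\sum_{i,j\in N^t}L^t_{ij}z_iz_j$. For $i\ne j$, we have $\mathbb E_{\mu_y}z_iz_j=\rho^2\,\mathbb 1[y(i)=y(j)]$. Hence $f_t(p)=4m\,\mathbb E_{\mu_p}Q$.

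Condition on $y$ and $\zeta$, and write the restriction of $z$ to $N^t$ as $\bar z+w$, where $\bar z$ is its mean. Then $\|\bar z\|^2\le1/4$, and $w$ has independent centered coordinates of variance at most $1$. As $L^t$ has zero diagonal, the three terms of $Q=\bar z^\top L^t\bar z+2\bar z^\top L^tw+w^\top L^tw$ are orthogonal. Thus

$$\mathbb EQ^2\le\|L^t\|_F^2\,\big(\|\bar z\|^4+4\|\bar z\|^2+2\big)\le4m^2 .$$

The same bound holds under $\mu_p$ and $\mu_{p'}$ by averaging. By Cauchy–Schwarz,

$$(\mathbb E_{\mu_p}Q-\mathbb E_{\mu_{p'}}Q)^2\le\sum_zQ^2\big(\sqrt{\mu_p}+\sqrt{\mu_{p'}}\big)^2\cdot\sum_z\big(\sqrt{\mu_p}-\sqrt{\mu_{p'}}\big)^2 .$$

The first sum is at most $16m^2$, and the second is at most $\mathrm{KL}(\mu_p\|\mu_{p'})$.

(ii) The distribution $\mu_p$ is a mixture of product distributions with means $\pm\rho$. Flipping one coordinate of $z$ therefore changes $\ln\mu_p(z)$ by at most $\ln\frac{1+\rho}{1-\rho}\le4\rho$. Using the same $\zeta$, we can couple $\mu_y$ and $\mu_{y'}$ so that they differ in at most $\rho s$ coordinates in expectation. The difference is then at most $4\rho^2s=s/m$. □

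**Algorithm 1: Mirror Descent on Noisy Images**

*Input:* A step size $\eta>0$.

1. Let $p_1$ be the point mass on an arbitrary assignment $y^0$.
2. At each time $t$, draw $y\sim p_t$ and play the partition it induces on $N^t$.
3. After seeing $\mathbf d^t$, choose $p_{t+1}\in\arg\min_p\{\eta f_t(p)+\mathrm{KL}(\mu_p\|\mu_{p_t})\}$.

**Theorem 2.** *For all $\alpha$ and $k$, Algorithm 1 with $\eta=\sqrt{(2n+S)/(64m^5T)}$ has*

$$\mathcal R^T(S)\le16\,m^{3/2}\sqrt{(2n+S)T}.$$

*For $\alpha=n$, $k\ge2$ and $n+S\le mT$, this is **minimax optimal** up to a universal constant.*

*Proof.* Put $F_t(y)=\mathbb E_{\mu_y}\ln\mu_{p_t}$ and $\delta_t=\mathrm{KL}(\mu_{p_{t+1}}\|\mu_{p_t})$. All noisy images have full support, so the objective in step 3 is differentiable. Its derivative at $p_{t+1}$ toward the point mass on $y^t$ is nonnegative, which reads

$$\eta\big(f_t(p_{t+1})-f_t(y^t)\big)\le F_{t+1}(y^t)-F_t(y^t)-\delta_t .$$

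By Lemma 4(i), $\eta(f_t(p_t)-f_t(p_{t+1}))\le16\eta m^2\sqrt{\delta_t}\le\delta_t+64\eta^2m^4$. Adding these inequalities and summing over $t$ gives

$$\eta\sum_{t=1}^T\big(f_t(p_t)-f_t(y^t)\big)\le F_{T+1}(y^T)-F_1(y^1)+\sum_{t=2}^T\big(F_t(y^{t-1})-F_t(y^t)\big)+64\eta^2m^4T .$$

By Lemma 4(ii), the sum on the right is at most $S/m$. Since $\mu_{p_1}=\mu_{y^0}$, Gibbs' inequality gives $F_{T+1}(y^0)\le F_1(y^0)$. Two more uses of Lemma 4(ii) yield $F_{T+1}(y^T)-F_1(y^1)\le2n/m$.

The regret is thus at most $(2n+S)/(\eta m)+64\eta m^4T$, which equals the stated bound. Optimality follows from Lemma 1. □

## 6 An Optimal Efficient Learner

Algorithm 1 stores a distribution over all assignments. We now match Theorem 1 with a learner whose only expensive step is finding a cost-minimal partition of at most $m$ agents. Dynamic programming over subsets does this in $3^m\,\mathrm{poly}(m)$ operations.

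We first encode a moving comparator by one fixed matrix. Number each agent's appearances $s=0,1,2,\dots$. For $S\ge1$, let $h\ge0$ be the least integer such that $2^h\ge mT/S$ and $h+1$ is a perfect square. The last condition only serves to keep all numbers rational. Take orthonormal basis vectors $e_i$ and $e_{i,l,j}$, for $i\in N$, $0\le l\le h$ and $0\le j<T$. Represent appearance $s$ of agent $i$ by the unit vector

$$\phi_{i,s}=\frac35\,e_i+\frac{4}{5\sqrt{h+1}}\sum_{l=0}^h e_{i,l,\lfloor s/2^l\rfloor}.$$

For $S=0$, use $\phi_{i,s}=e_i$ and $h=0$. Let $\Phi_t$ be the matrix whose columns are the current vectors of the agents in $N^t$. Then $\Phi_t^\top\Phi_t=I$. Finally, set $\beta=3n+4(h+1)^2S=O(\Lambda(S))$.

**Lemma 5.** *For every comparator with at most $S$ moves, there is a matrix $V$ with $\|V\|_F^2\le\beta$ such that, for every $t$, $\Phi_t^\top V^\top V\Phi_t=X_\pi$ for the partition $\pi$ that $y^t$ induces on $N^t$.*

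*Proof.* Let $v_{i,s}\in\mathbb R^k$ be the indicator vector of agent $i$'s coalition at her appearance $s$. It suffices to ensure that $V\phi_{i,s}=v_{i,s}$. For $S=0$, take $Ve_i=v_{i,0}$. Otherwise, let $Ve_i=\frac53v_{i,0}$ and

$$Ve_{i,l,j}=\frac{5\sqrt{h+1}}{4}\cdot\begin{cases}v_{i,\,j2^l}-v_{i,\,\lfloor j/2\rfloor2^{l+1}}&\text{if }l<h,\\ v_{i,\,j2^h}-v_{i,0}&\text{if }l=h.\end{cases}$$

Columns that refer to an appearance that never occurs are set to zero. The sum defining $V\phi_{i,s}$ telescopes to $v_{i,s}$.

At a level $l<h$, a nonzero column requires an odd $j$ and a move of agent $i$ between her appearances $(j-1)2^l$ and $j2^l$. These periods are disjoint, so the level has at most $S$ nonzero columns. At level $h$, a nonzero column requires $j\ge1$. There are at most $mT$ appearances in total, so this level has at most $mT/2^h\le S$ nonzero columns.

Each of these columns has squared norm at most $4(h+1)$, and the columns $Ve_i$ contribute at most $3n$. □

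Let $\mathcal K_t$ be the convex hull of the matrices $I+X_\pi/m$, over all $(\alpha,k)$-partitions $\pi$ of $N^t$. By (1), every $B\in\mathcal K_t$ satisfies $I\preceq B\preceq2I$.

**Algorithm 2: Log-Determinant Tracking**

*Input:* A budget $S$ and a step size $0<\eta\le1/(4m)$.

Start from $\Theta_1=I$. At each time $t$:

1. After seeing $N^t$, compute $A=\Phi_t^\top\Theta_t^{-1}\Phi_t$.
2. Find $B\in\mathcal K_t$ such that
$$\langle A^{-1}-B^{-1},B-B'\rangle\le\eta^2m^2\quad\text{for all }B'\in\mathcal K_t. \tag{2}$$
3. Play a random partition $\pi^t$ with $I+\mathbb E[X_{\pi^t}]/m=B$.
4. After seeing $\mathbf d^t$, set $\Theta_{t+1}=\Theta_t+\Phi_t(B^{-1}+\eta L^t-A^{-1})\Phi_t^\top$.

Condition (2) says that $B$ approximately minimizes $\langle A^{-1},B\rangle-\ln\det B$ over $\mathcal K_t$. The exact minimizer satisfies it.

**Lemma 6.** *Every $\Theta_t$ is positive definite, and Algorithm 2 has $\mathcal R^T(S)\le\beta/\eta+5\eta m^3T$.*

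*Proof.* Suppose that $\Theta_t\succ0$. Put $C=B^{-1}+\eta L^t$, so that $C\succeq I/4$. The matrix $E=\Theta_t^{-1/2}\Phi_tA^{-1/2}$ has orthonormal columns, and

$$\Theta_t^{-1/2}\Theta_{t+1}\Theta_t^{-1/2}=(I-EE^\top)+EA^{1/2}CA^{1/2}E^\top .$$

Hence $\Theta_{t+1}\succ0$ and $\det\Theta_{t+1}=\det\Theta_t\cdot\det A\cdot\det C$.

Fix a comparator, take $V$ from Lemma 5, and define

$$\Psi_t=\langle\Theta_t,\,I+V^\top V/m\rangle-\ln\det\Theta_t-\operatorname{tr}I .$$

Since $x-\ln x\ge1$ for $x>0$, we have $\Psi_t\ge0$. Also, $\Psi_1\le\beta/m$. By Lemma 5, the matrix $B^*=\Phi_t^\top(I+V^\top V/m)\Phi_t$ lies in $\mathcal K_t$. The determinant identity gives

$$\Psi_{t+1}-\Psi_t=\Big[\langle B^{-1}-A^{-1},B^*\rangle+\ln\det(A^{-1}B)\Big]+\Big[\eta\langle L^t,B^*\rangle-\ln\det\big(I+\eta B^{1/2}L^tB^{1/2}\big)\Big].$$

By (2), the first bracket is at most $\eta^2m^2+\operatorname{tr}(I-A^{-1}B)+\ln\det(A^{-1}B)$. The eigenvalues of $A^{-1}B$ are positive, so this is at most $\eta^2m^2$.

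For the second bracket, note that $\|\eta B^{1/2}L^tB^{1/2}\|_F\le2\eta m\le1/2$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, this bracket is at most $\eta\langle L^t,B^*-B\rangle+4\eta^2m^2$. By (1), we obtain

$$\frac\eta m\Big(\mathbb E[\mathrm{sc}(\pi^t,\mathbf d^t)]-f_t(y^t)\Big)\le\Psi_t-\Psi_{t+1}+5\eta^2m^2. \tag{3}$$

Summing over $t$ proves the claim. □

**Theorem 3.** *For all $\alpha$ and $k$, there is a learner with*

$$\mathcal R^T(S)=O\big(m^{3/2}\sqrt{\Lambda(S)\,T}\big).$$

*In each round, it finds cost-minimal partitions for $O(T)$ games on the agents present, and otherwise takes $\mathrm{poly}(n,T)$ time. In particular, it runs in polynomial time for $m=O(\log n)$.*

*Proof.* If $\beta>mT/16$, the trivial bound $m^2T$ suffices. Otherwise, choose a rational $\eta$ between $\frac12\sqrt{\beta/(m^3T)}$ and $\sqrt{\beta/(m^3T)}$. Then $\eta\le1/(4m)$, and Lemma 6 gives the regret bound.

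For step 2, we use the following guarantee of the Frank–Wolfe method [Jaggi, 2013, Theorem 2]. Consider a convex function with $1$-Lipschitz gradient on a polytope of diameter at most $1$. After $O(1/\varepsilon)$ linear minimizations, the method finds an explicit convex combination of vertices whose duality gap is at most $\varepsilon$.

Our objective has gradient $A^{-1}-B^{-1}$, which is $1$-Lipschitz in Frobenius norm on $\{B\succeq I\}$. The polytope $\mathcal K_t$ has diameter at most $1$. Condition (2) asks for duality gap at most $\eta^2m^2$, and $\eta^2m^2\ge1/(4T)$. Since the diagonal is constant on $\mathcal K_t$, each linear minimization is the search for a cost-minimal partition. The convex combination provides the distribution needed in step 3.

It remains to bound the bit lengths, for rational disutilities. After each round, round $\Theta_{t+1}$ to an inverse-polynomial grid, so that the result lies between $\Theta_{t+1}$ and $\Theta_{t+1}+\xi I$ in the semidefinite order. This raises the potential by at most $\xi(\operatorname{tr}I+\beta/m)$. For a suitable inverse-polynomial $\xi$, it only changes the constant $5$ in (3) to $6$. By (3), the potential then grows by at most $1$ per round. As $\Psi_t\ge\frac12\operatorname{tr}\Theta_t-\operatorname{tr}I$, all entries of $\Theta_t$ stay polynomially bounded. □

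### 6.1 One Learner for All Budgets

Both learners can be made independent of $S$. In particular, each attains the optimal static regret together with its dynamic guarantee.

**Corollary 1.** *Up to constant factors, the bounds of Theorems 2 and 3 can each be attained for all $0\le S\le mT$ simultaneously. The second is attained in time $3^m\,\mathrm{poly}(n,T)$.*

*Proof.* Let $G(S)$ denote $n+S$ or $\Lambda(S)$, respectively. For $j=1,\dots,\lceil\log_2(G(mT)/n)\rceil$, run a copy of the learner tuned to the largest integer $S_j\le mT$ with $G(S_j)\le2^jn$. Treat the copies as experts whose losses are their expected social costs, which lie in $[-m^2,m^2]$.

For losses in $[0,1]$ and a prior $\omega$, the efficient algorithm of Orabona and Pál [2016] has regret $O(\sqrt{T(1+\ln(1/\omega_j))})$ against every expert $j$. With $\omega_j\propto2^{-j}$, following it costs an extra $O(m^2\sqrt{jT})=O(m^{3/2}\sqrt{2^jnT})$ relative to copy $j$.

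Given $S$, take the least $j\ge1$ with $G(S)\le2^jn$. Then $S\le S_j$ and $2^jn\le2G(S)$, which gives the claim. □

## 7 Conclusions and Future Work

We determined the minimax regret of tracking a partition under single-agent moves, up to a universal constant. We also showed that solving single rounds suffices to match it, except for a factor $\log(2mT/S)$ on the term due to the moves. Under the random CSP hypothesis, this factor is necessary when $S$ and $T$ are proportional to $n$. The two rates correspond to two maximal inequalities: a walk of $a$ independent steps reaches height about $\sqrt a$, whereas a pairwise independent one can reach $\sqrt a\log a$.

Several questions remain. For superlinear horizons, Assumption 1 gives an unbounded gap, and we obtain its exact order only from the stronger assumption with growing arity. It would be valuable to derive either statement from the hardness of random 3-SAT alone. Our upper bounds allow any coalition size, but our lower bounds use large coalitions, so the dependence of the gap on $\alpha$ is open. Another direction is the setting where only the realized social cost is observed.
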